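# Servers Forget: The Tight Utility-Privacy Trade-off of Constant-Step Proximal Denoising in Smooth Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Private federated learning adds noise in every round. A natural remedy, used by FedCEO, is to let the server clean the model with a low-rank proximal step. We determine how much this remedy can achieve. Consider $d\times h$ parameters with $d\ge h$, smooth Lipschitz convex losses with a minimizer of rank at most $r$ in the unit ball, $N$ clients, and the usual noise level $s\asymp\sqrt{\log(1/\delta)}/(N\epsilon)$. We allow any prescribed sequence of convex orthogonally invariant regularizers, any number of rounds and any final post-processing. We require zero initialization, constant learning rates, bounded local work, and client-specific models in at most one of any six consecutive rounds. The best worst-case excess risk is then
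$$\Theta\Big(\min\big\{1,\ s\sqrt{dh},\ (s\sqrt{rd})^{2/3}\big\}\Big).$$
With many clients, these methods therefore gain at most a constant factor over plain averaging, even when the minimizer has rank one. A server that keeps the accumulated updates attains $O(s\sqrt{rd})$.

## 1 Introduction

In differentially private federated learning (DPFL), noise enters all $dh$ coordinates of a weight matrix. A matrix of rank $r$ has only $O(rd)$ degrees of freedom, and singular value thresholding recovers it from one noisy copy with a correspondingly smaller error (Donoho & Gavish, 2014). FedCEO (Li et al., 2025) brings this idea into training: its server periodically applies the proximal map of a tensor nuclear norm to the stacked client models.

Li et al. state the trade-off $\epsilon_u\epsilon_p\le O(\sqrt d/N)$ between excess risk $\epsilon_u$ and privacy budget $\epsilon_p$. The noise term in their Theorem 4.3, however, is proportional to $\sqrt{dh}$, and the width $h$ is absorbed into the constant. The improvement one would hope for from low-rankness is to replace $h$ by $r$. Can a sharper analysis, another threshold schedule or another convex regularizer achieve it?

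For the methods described in the abstract, the answer is no. The intuition is that a convex spectral regularizer takes at least as much from a large singular value as from a small one. When training needs many rounds, the progress per round is smaller than the noise per round, so removing the noise removes the progress too. If the noise stays, the clients compute gradients at a corrupted point, and these may say nothing about the minimizer.

**Contributions.**

1. We define *proximal schemes*. They include private FedAvg, noisy proximal and projected gradient descent with orthogonally invariant regularizers, and FedCEO with interval $I\ge6$, all with zero initialization and constant learning rates. Li et al. use $10\le I\le30$.
2. We prove a lower bound for every proximal scheme on smooth Lipschitz convex losses. It holds even for identical clients, and it is tight up to constants when local work is bounded. We also prove a strongly convex version for one local step.
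3. For square layers, rank-one minimizers and large $N$, the best trade-off in this class has order $d/N$. An accumulating server achieves order $\sqrt d/N$.

### 1.1 Related Work

Bassily et al. (2014) determined the private excess risk of convex optimization up to logarithms. Talwar et al. (2014) used mirror descent to replace dimension by Gaussian width, including for nuclear norm constraints. The benchmark $s\sqrt{rd}$ is thus known up to logarithms, and no lower bound valid for all private algorithms can imply ours. The exponent $2/3$ also appears in their Frank–Wolfe upper bound. Menart & Nikolov (2025) bound the number of private gradient queries from below, whereas our bound persists for arbitrarily many rounds. Jain et al. (2021), Shen et al. (2023) and Koskela et al. (2026) exploit low rank through shared representations or preconditioning, which lie outside our class.

The closest idea is that stochastic proximal steps preserve structure less well than dual averaging does (Xiao, 2010; Duchi & Ruan, 2021). We know of no earlier result that turns this into a tight private risk bound over all convex spectral regularizers.

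We borrow several tools. Hiding information behind a maximum and then smoothing is standard in oracle complexity (Guzmán & Nemirovski, 2015; Bubeck et al., 2019). Shifted couplings come from Arnaudon et al. (2006) and from privacy amplification by iteration (Feldman et al., 2018). Exponential drift bounds follow Hajek (1982). The new ingredient is a potential on singular value gaps that no proximal step can increase.

## 2 Preliminaries

Let $d\ge h\ge r\ge1$. We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The Ky Fan norm is $\|W\|_{(m)}=\sum_{i\le m}\sigma_i(W)$. Constants $c,c_0,\dots$ are positive and absolute.

### 2.1 Federated Learning

**Definition 2.1 (Utility).** An instance consists of convex functions $f_1,\dots,f_N$ on $\mathbb R^{d\times h}$, each 1-Lipschitz and 1-smooth in $\|\cdot\|_F$. Their average $f$ has a minimizer $W^*$ with rank at most $r$ and $\|W^*\|_F\le1$. For an algorithm with output $\hat W$, let $\epsilon_u$ be the supremum of $\mathbb Ef(\hat W)-f(W^*)$ over instances.

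### 2.2 Differential Privacy in Federated Learning

For $T$ rounds, $K$ clients per round and noise multiplier $\sigma_{\rm dp}$, Li et al. (Theorem 4.5) use the user-level budget $\epsilon_p=c_2K\sqrt{T\log(1/\delta)}/(N\sigma_{\rm dp})$. We summarize it by the **noise level**
$$s=\frac{\sigma_{\rm dp}}{K\sqrt T}=\frac{c_2\sqrt{\log(1/\delta)}}{N\epsilon_p}.\tag{1}$$

### 2.3 Low-rankness

Soft thresholding replaces each $\sigma_i$ by $(\sigma_i-\tau)_+$. FedCEO's server step, T-tSVD, takes the discrete Fourier transform along the client axis, soft-thresholds every slice and transforms back.

**Definition 2.2 (Shrinker).** A map $\Phi$ of $\mathbb R^{d\times h}$ to itself is a *shrinker* if it is 1-Lipschitz in $\|\cdot\|_F$, commutes with left multiplication by orthogonal matrices, and never increases a gap $\sigma_i-\sigma_{i+1}$.

## 3 Main Algorithm Class

### 3.1 Proximal Schemes

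**Algorithm 1 (Proximal scheme).**

*Input:* integers $K,T,E$, rates $0<\eta_0\le1$ and $0<\eta\le E\eta_0$, shrinkers $\Phi_t$ and offset maps $\Theta_t$, all fixed in advance.

Set $W_0=0$ and $H_{0,k}=0$. For $t=0,\dots,T-1$:

1. Sample $K$ clients. The $k$-th takes $E$ gradient steps of size $\eta_0$ from $W_t+H_{t,k}$. Let $g_{t,k}$ be the mean of its $E$ gradients.
2. It uploads $Y_{t,k}=W_t+H_{t,k}-\eta g_{t,k}+\eta s\sqrt{TK}\,Z_{t,k}$, where the $Z_{t,k}$ are independent standard Gaussian matrices.
3. With $\bar Y_t$ the mean upload, the server sets $W_{t+1}=\Phi_t(\bar Y_t)$ and $(H_{t+1,k})_k=\Theta_t\big((Y_{t,k}-\bar Y_t)_k\big)$.

*Output:* any randomized function of all uploads.

An *offset map* is a measurable map whose $K$ outputs sum to zero and which commutes with simultaneous left multiplication by an orthogonal matrix. We require $\Theta_t\equiv0$ except in rounds at least six apart. Shrinkers may act in every round. We measure local work by $J=\max\{1,E\eta_0\}$.

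### 3.2 Analysis

**Proposition 3.1.**

(a) If $R$ is closed, proper and convex, and $R(OWO')=R(W)$ for all orthogonal $O,O'$, then the proximal map of $R$ is a shrinker.

(b) FedCEO with zero initialization, $E$ local gradient steps, learning rate $\eta_0\le1$, clipping threshold $E\eta_0$ and interval $I\ge6$ is a proximal scheme, for every prescribed sequence of truncation thresholds.

*Proof.* See Appendix B.1.

Part (a) covers weight decay, Schatten norm penalties and projection onto a nuclear norm ball.

## 4 Utility-Privacy Trade-off Analysis

### 4.1 Utility Analysis

**Theorem 4.1 (Lower Bound).** There is an absolute constant $c_*>0$ such that every proximal scheme satisfies
$$\epsilon_u\ge c_*\min\Big\{\frac1J,\ s\sqrt{dh},\ \Big(\frac{s^2rd}{J}\Big)^{1/3}\Big\}.$$
This holds already for instances in which all clients have the same $\frac14$-Lipschitz loss.

*Proof.* See Appendix B.2.

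**Corollary 4.2 (Any Clipping Threshold).** For $N\ge2$, FedCEO as in Proposition 3.1(b) but with an arbitrary clipping threshold obeys the same lower bound, with a smaller absolute constant.

Li et al. also assume strong convexity. To combine it with bounded sensitivity, add the public term $\frac\mu2\|W\|_F^2$ to every loss, and impose the condition on $W^*$ on the regularized objective.

**Corollary 4.3 (Strong Convexity).** For $0<\mu\le c_*$, every proximal scheme with $E=1$ and $\eta\le1/(1+\mu)$ satisfies, on these regularized instances,
$$\epsilon_u\ge c\min\Big\{\mu,\ \frac{s^2d}{\mu}\min\Big(h,\frac r\mu\Big)\Big\}.$$

*Proof of both corollaries.* See Appendix B.3.

For small $s$, the scheme thus pays for the true rank multiplied by the condition number, up to the full width.

**Proposition 4.4 (Upper Bounds).** Let $K=N$ and $E=1$.

(a) Some proximal scheme without offsets has $\epsilon_u\le7\min\{1,\ s\sqrt{dh},\ (s^2rd)^{1/3}\}$.

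(b) With the same client procedure, a server that stores the sum of the noisy updates attains $\epsilon_u\le3s\sqrt{rd}$.

*Proof.* See Appendix B.4. Both parts use standard arguments.

### 4.2 Privacy Analysis

The lower bounds grant the algorithm the calibration (1) and use nothing else about privacy.

The algorithms of Proposition 4.4 use only mean uploads. Replacing one client changes a mean gradient by at most $2/N$, against noise of standard deviation $s\sqrt T$. The sequence of means is therefore $2/(Ns)$-Gaussian differentially private (Dong et al., 2022). For $\epsilon_p\le1$, $\delta\le1/2$ and a suitable absolute $c_2$, calibration (1) makes it user-level $(\epsilon_p,\delta)$-private.

### 4.3 Limit on Improving the Trade-off

The term $s\sqrt{dh}$ is the smallest in Theorem 4.1 whenever $s\sqrt{dh}\le r/(Jh)$. Substituting (1) gives the following.

**Corollary 4.5.** If $N\epsilon_p\ge c_2J\frac hr\sqrt{dh\log(1/\delta)}$, every proximal scheme has
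$$\epsilon_u\cdot\epsilon_p\ge c\,\frac{\sqrt{dh\log(1/\delta)}}{N}.$$

**Summary.** In this regime, plain averaging matches the bound, while the accumulating server improves on it by a factor of order $\sqrt{h/r}$. With fewer clients and $J=O(1)$, the best proximal rate is the $2/3$ power of the benchmark $s\sqrt{rd}$, capped at one.

## 5 Conclusion

We have found the exact order of the worst-case risk of constant-step proximal denoising with bounded local work. Within this class, the factor $\sqrt h$ in the DPFL trade-off cannot be replaced by $\sqrt r$. Our theorem does not cover varying learning rates, momentum, hard thresholding or FedCEO with $I\le5$. It is a worst-case statement with unoptimized constants, so it does not contradict gains measured on particular datasets.

## A More on Preliminaries

**A.1 Matrices** (Bhatia, 1997). In every orthogonally invariant norm, $\operatorname{diag}(\sigma(X)-\sigma(Y))$ is no larger than $X-Y$ (Mirsky). The $i$-th largest eigenvalue of $(B+B^\top)/2$ is at most $\sigma_i(B)$ (Fan–Hoffman). For symmetric $B,P$ and $\chi\in C^2$ with $\chi''$ convex and nonnegative, the Daleckii–Krein formula gives, in an eigenbasis of $B+tP$,
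$$\frac{d^2}{dt^2}\operatorname{tr}\chi(B+tP)=\sum_{i,j}\frac{\chi'(\lambda_i)-\chi'(\lambda_j)}{\lambda_i-\lambda_j}P_{ij}^2\le\|P\|^2\operatorname{tr}\chi''(B+tP).$$
The inequality holds because each quotient is at most $(\chi''(\lambda_i)+\chi''(\lambda_j))/2$.

**A.2 Gaussian matrices** (Davidson & Szarek, 2001). A standard Gaussian $n_1\times n_2$ matrix with $n_1\ge n_2$ has $\mathbb E\sigma_1\le\sqrt{n_1}+\sqrt{n_2}$ and $\mathbb E\sigma_{n_2}\ge\sqrt{n_1}-\sqrt{n_2}$. A 1-Lipschitz function $\varphi$ of it satisfies $\mathbb Ee^{\lambda(\varphi-\mathbb E\varphi)}\le e^{\lambda^2/2}$.

**A.3 Rotations** (Meckes, 2019, Chapter 5). There is $c_0\in(0,1/20]$ such that a Haar orthogonal $d\times d$ matrix $O$ satisfies
$$\Pr\big[\langle O,B\rangle\ge\tfrac x2\|B\|_F\big]\le2e^{-3c_0dx^2}\qquad(B\ne0,\ x>0).$$

**A.4 Shifts.** Let $Z_j$ be independent standard Gaussian matrices. Let $\xi_j$ depend only on earlier ones, with $\sum_j\|\xi_j\|_F^2\le D$ always. Then for every event $\mathcal E$,
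$$\Pr[(Z_j+\xi_j)_j\in\mathcal E]^2\le e^D\Pr[(Z_j)_j\in\mathcal E].$$
Indeed, the density $\mathcal L=\exp(-\sum\langle\xi_j,Z_j\rangle-\frac12\sum\|\xi_j\|_F^2)$ makes the shifted sequence standard Gaussian, and $\mathbb E\mathcal L^{-1}\le e^D$. Now apply Cauchy–Schwarz.

**A.5 Moreau envelopes.** If $F$ is convex and $\Lambda$-Lipschitz, its envelope $f(x)=\min_{x'}\{F(x')+\frac12\|x-x'\|_F^2\}$ is convex and 1-smooth. It has the same minimizers and minimum as $F$, and $f\ge F-\Lambda^2/2$. The *proximal point* $x'$ is characterized by $x-x'\in\partial F(x')$, and $\nabla f(x)=x-x'$.

## B Proofs of Main Theory

### B.1 Proof of Proposition 3.1

(a) The proximal map $\Phi$ commutes with orthogonal multiplication on both sides, and
$$\|\Phi X-\Phi Y\|_F^2\le\langle\Phi X-\Phi Y,X-Y\rangle.$$
In particular it is 1-Lipschitz. Take $X=\operatorname{diag}(\sigma)$. Invariance under the sign changes that fix $X$ gives $\Phi X=\operatorname{diag}(\phi)$. Taking $Y$ to be $X$ with one entry negated gives $0\le\phi_i\le\sigma_i$. Swapping two entries instead gives $0\le\phi_i-\phi_{i+1}\le\sigma_i-\sigma_{i+1}$.

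(b) The local displacement is $-E\eta_0g_{t,k}$, so it is not clipped. FedCEO multiplies the noisy displacement by $\eta_0$, which gives Step 2 with $\eta=E\eta_0^2$.

The zero-frequency slice of the uploads is $K\bar Y_t$, and the other slices are those of the centered stack. Hence T-tSVD with threshold $\tau$ returns $\bar Y_t$ soft-thresholded at $\tau/K$, plus the T-tSVD of the centered stack. The latter is an offset map. In the remaining rounds, $\Phi_t$ is the identity and $\Theta_t\equiv0$. ∎

### B.2 Proof of Theorem 4.1

We first show that it suffices to keep the iterates away from the minimizer. We then do so in every parameter regime.

**Identical clients.** Give all clients the same loss. If $\Theta_t\not\equiv0$, all clients start round $t$ at $W_t$, so $H_{t+1}$ depends only on the centered noise of that round. The offsets are therefore independent of the mean noises, do not depend on the loss, and have a law invariant under left rotation. Writing $g(x)$ for the mean local gradient from the starting point $x$, we have
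$$W_{t+1}=\Phi_t\Big(W_t-\frac\eta K\sum_kg(W_t+H_{t,k})+\beta Z_t\Big),\qquad\beta=\eta s\sqrt T,\tag{2}$$
with independent standard Gaussian $Z_t$.

**Hard losses.** Let $A=r^{-1/2}\sum_{i\le r}e_ie_i^\top$. We use one of two norms $\nu$, each with $\nu(A)=1$:

- the *Frobenius choice* $\nu=\|\cdot\|_F$, for which we set $\ell=1$;
- the *Ky Fan choice* $\nu=\|\cdot\|_{(m)}/\sqrt r$, where $m=\ell r\le h$ for an integer $\ell$.

For a slope $a>0$, let $f$ and $f^0$ be the Moreau envelopes of
$$F(W)=a\max\{\nu(W-A),\ 2\nu(W)-2\},\qquad F^0(W)=2a\,\nu(W).$$
Throughout, we assume the first relation below and use the other two as definitions:
$$Ja\ell\le10^{-4},\qquad\gamma=\eta a,\qquad\theta=\frac{rd\beta^2}{\gamma}=\frac{\eta Ts^2rd}{a}.\tag{3}$$

The minimum of $f$ is $f(A)=0$. The dual unit ball of $\|\cdot\|_{(m)}$ is $\mathcal B=\{G:\|G\|\le1,\ \|G\|_*\le m\}$, so $\nabla f\in2a\mathcal B/\sqrt r$ for the Ky Fan choice. For both choices,
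$$\|\nabla f\|_F\le\Lambda:=2a\sqrt\ell\le\tfrac14,\qquad\nu(\nabla f)\le2a\ell.$$
All proximal points along a local trajectory thus lie within $\nu$-distance $4Ja\ell\le\zeta:=1/120$ of its start. Since $F=F^0-2a$ on $\{\nu>3\}$, a trajectory started in $\{\nu>4\}$ is the same for $f$ and $f^0$.

**Lemma B.1.** Suppose $a\le c_1sd$ for a small enough absolute $c_1$, and
$$\Pr[\nu(W_t-A)\le0.1]\le103e^{-c_0d}\quad\text{for all }t<T\tag{4}$$
under the loss $f$. Then $\epsilon_u\ge a/2000$.

*Proof.* We first account for offsets. Fix $W$ with $D=\nu(W-A)>0.1$, and choose $Q$ of dual norm one with $\langle Q,A-W\rangle=D$. If $\nu(W+H-A)\le1/30$, then $\langle Q,H\rangle\ge2D/3$ and $\nu(H)\le4D/3$. Hence $\langle Q,H\rangle\ge\nu(H)/2>0$. Moreover,
$$\|QH^\top\|_F\le\|QH^\top\|_*=\max_O\langle Q,OH\rangle\le\nu(H).$$
By A.3, this event has probability at most $2e^{-c_0d}$ for a rotation-invariant $H$. Since $H_t$ is independent of $W_t$, each starting point lies within $1/30=4\zeta$ of $A$ with probability at most $q=105e^{-c_0d}$.

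Now put $\tilde A=(1-\zeta)A$, and let $\tilde f$ be the envelope of
$$\tilde F(W)=\max\{F(W),\ a\zeta+\tfrac a2\nu(W-\tilde A)\}.$$
It is $\Lambda$-Lipschitz, with minimum $a\zeta$ at $\tilde A$. On $\{\nu(W-A)>3\zeta\}$ we have $\tilde F=F$. Local trajectories started farther than $4\zeta$ from $A$ therefore agree for $f$ and $\tilde f$.

Given the past, each upload is Gaussian with variance $\eta^2s^2TK$ per entry, and its means under the two losses differ by at most $2\eta\Lambda$. The chain rule bounds the divergence between the two laws of all uploads:
$$\mathrm{KL}(P_f\|P_{\tilde f})\le\frac{2q\Lambda^2}{s^2}\le840c_1^2d^3e^{-c_0d}\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. At every $W$, the two excess risks sum to at least
$$a\nu(W-A)+\tfrac a2\nu(W-\tilde A)-\Lambda^2\ge a\zeta/4.$$
So one of the two expected excess risks is at least $a\zeta/16$. ∎

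**Lemma B.2 (Slow or very noisy schemes).** For the Frobenius choice, (4) holds if $\gamma T\le1/40$ or $\theta\ge\theta_1:=648/c_0$.

*Proof.* Let $W_t^0$ follow (2) for $f^0$, with the same noise and offsets. Its law is invariant under left rotation. The event $\|W-A\|_F\le0.2$ implies $\langle W,A\rangle\ge\|W\|_F/2>0$, and $\|AW^\top\|_F\le\|W\|_F/\sqrt r$. Thus A.3 gives
$$\Pr[\|W_t^0-A\|_F\le0.2]\le2e^{-3c_0rd}.\tag{5}$$
The distance $\|W_t-W_t^0\|_F$ grows by at most $4\gamma$ per round. This settles the case $\gamma T\le1/40$.

We next claim that this distance never exceeds 14. Consider one local step from $x$ for $f$ and from $y$ for $f^0$, with gradients $G,G^0$ and proximal points $x',y'$. If $\|x-y\|_F\le13$, the new distance is at most 14. Otherwise $\|x'-y'\|_F\ge12$, and we show that
$$\langle y'-x',G^0-G\rangle\ge0.$$
By linearity it suffices to check subgradients of each active piece of $F$. For the second piece, this is monotonicity of $\partial F^0$. For the first, $\|x'\|_F\le3$ and $\|G\|_F\le a$, so the inner product is at least
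$$2a(\|y'\|_F-3)-a\|y'-x'\|_F\ge a(\|y'-x'\|_F-12)\ge0.$$
The new difference $(y'-x')+(1-\eta_0)(G^0-G)$ is therefore no longer than $y-x$.

A noiseless upload is a convex combination of the two ends of a local trajectory, because $\eta\le E\eta_0$. Convex combinations, common noise and shrinkers all preserve the bound 14, which proves the claim.

Fix $t$. In the last $\min\{t,\lceil1/\gamma\rceil\}$ rounds before $t$, add a shift to the mean upload of the $f^0$ process. Choose it to be the difference between the two mean uploads, clipped to norm $18\gamma$. This shift does not depend on the current noise. It turns a distance $D$ into at most $(D-14\gamma)_+$, so the shifted process equals $W_t$ at time $t$.

In units of $\beta$, the squared shifts total at most $(2/\gamma)(18\gamma/\beta)^2=648rd/\theta\le c_0rd$. Apply A.4 conditionally on the offsets and average. Together with (5), this gives $\Pr[\|W_t-A\|_F\le0.2]\le2e^{-c_0rd}$. ∎

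**The gap potential.** Let $p\ge200$ and $n\le\min\{h,d/2\}$. Put $\chi(x)=\sinh y-y$ with $y=(px-1)_+$, and $\psi(x)=10+\chi(x)+\chi(-x)$. Define
$$\Gamma(X)=\frac1p\log\ \min_{\rho}\ \frac1n\sum_{i\le n}\psi(\sigma_i(X)-\rho).$$
This is a softened version of $(\sigma_1-\sigma_n)/2$.

The function $\chi$ is $C^2$, and $\chi''$ is nonnegative, convex and nondecreasing. Since $\sinh y\le1.01(10+\sinh y-y)$, we have
$$\psi-11\le|\psi'|/p\le1.01\psi,\qquad\psi''(x+z)\le3p^2\psi(x)\quad(|z|\le1/p).\tag{6}$$

Fix an SVD $X=\sum\sigma_iu_iv_i^\top$ and a minimizing $\rho\in[\sigma_n,\sigma_1]$. Set
$$S=\sum_{i\le n}\psi(\sigma_i-\rho),\qquad w_i=\frac{\psi'(\sigma_i-\rho)}{pS}\quad(i\le n),$$
and write $w=w^+-w^-$ for the positive and negative parts. Let $U,V$ contain the first $n$ singular vectors, and let $U_\perp$ complete $U$ to an orthonormal basis of $\mathbb R^d$.

**Lemma B.3.**

(a) $\Gamma$ is 1.01-Lipschitz in the spectral norm, and no shrinker increases it.

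(b) The $w_i$ are nonincreasing, sum to zero, and satisfy $1-11e^{-p\Gamma(X)}\le\|w\|_1\le1.01$.

(c) For every $M\neq0$, with $\omega=\sigma_n(U_\perp^\top MV)$,
$$\Gamma(X+M)-\Gamma(X)\le\sum_iw_i\,u_i^\top Mv_i-\sum_i\frac{w_i^-\,\omega^2}{2(\sigma_i+\|M\|)}+5p\|M\|^2.$$

*Proof.* The Lipschitz bound follows from (6) and A.1. A shrinker sends the $\sigma_i$ to $\phi(\sigma_i)$ for some 1-Lipschitz function $\phi$, and replacing $\rho$ by $\phi(\rho)$ proves (a). Part (b) follows from convexity of $\psi$, optimality of $\rho$ and (6).

If $\|M\|>1/p$, then (c) follows from (a), (b) and $\omega\le\|M\|$. So assume $\|M\|\le1/p$. Write $\sigma_i'=\sigma_i(X+M)$ and $\varepsilon=\frac32p\|M\|^2$. Keeping $\rho$ fixed, (6) and $\log(1+x)\le x$ give
$$\Gamma(X+M)-\Gamma(X)\le\sum_iw_i(\sigma_i'-\sigma_i)+\varepsilon.\tag{7}$$

Let $B$ and $B+P$ be symmetric with ordered eigenvalues $\lambda_i$ and $\lambda_i'$, where $\|P\|\le1/p$. Convexity, Taylor's theorem and A.1 give
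$$\sum_i\chi'(\lambda_i)(\lambda_i'-\lambda_i)\le\operatorname{tr}\chi(B+P)-\operatorname{tr}\chi(B)\le\operatorname{tr}(\chi'(B)P)+\tfrac12\|P\|^2\sum_i\chi''(\lambda_i+1/p).$$
We use this twice.

First take $B=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}-\rho I$ and $P=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$. All eigenvalues of $B$ after the $n$-th are nonpositive and contribute nothing to the outer expressions. Dividing by $pS$ yields
$$\sum_iw_i^+(\sigma_i'-\sigma_i)\le\sum_iw_i^+u_i^\top Mv_i+\varepsilon.\tag{8}$$

Next let $Q=U^\top(X+M)V$, and let $\hat\sigma_i$ be the decreasing eigenvalues of its symmetric part. Take $B=\rho I-U^\top XV$, and let $-P$ be the symmetric part of $U^\top MV$. This yields
$$\sum_iw_i^-(\sigma_i-\hat\sigma_i)\le-\sum_iw_i^-u_i^\top Mv_i+\varepsilon.\tag{9}$$

Finally, $U_\perp^\top XV=0$, so the Gram matrix of $(X+M)V$ dominates $Q^\top Q+\omega^2I$. Thus $\sigma_i'^2\ge\sigma_i(Q)^2+\omega^2$, and Fan–Hoffman gives
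$$\sigma_i'-\hat\sigma_i\ge\sigma_i'-\sigma_i(Q)\ge\frac{\omega^2}{2(\sigma_i+\|M\|)}.$$
Combining this with (7)–(9) proves (c). ∎

**Lemma B.4 (All other schemes).** Let $L=10^7$ and $\theta_0=10^{-15}$. Suppose $\theta\le\theta_0$, $\ell=\lceil L/\theta\rceil$ and $m=\ell r\le h/100$. Then (4) holds for the Ky Fan choice.

*Proof.* Use $\Gamma$ with $n=2m$ and $p=\sqrt\ell$. Put $X_t=\sqrt rW_t$ and $b=\beta\sqrt{rd}$. By (2), $X_{t+1}$ is a shrinker applied to $X_t+M$, where
$$M=-2\gamma G+bZ_t/\sqrt d$$
and $G\in\mathcal B$ is determined by the past and the offsets. We condition on these.

We have $b^2=\gamma\theta$ and $\gamma\le Ja\le1/\ell\le\theta/L$. Consequently,
$$\min\{b,\ell b^2\}\ge\sqrt L\,\gamma,\qquad5p\,\mathbb E\|M\|^2\le55pb^2\le55\gamma\sqrt{2L\theta_0}\le0.01\gamma.$$
Let $\Delta=\mathbb E\Gamma(X_t+M)-\Gamma(X_t)$. Lemma B.3 always gives $\Delta\le2.03\gamma$. We claim that
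$$\Delta\le-0.48\gamma\quad\text{if }H_t=0\text{ and }\Gamma(X_t)\ge0.1.\tag{10}$$
Under this hypothesis $\|w\|_1\ge0.99$. There are two cases.

*Case 1: $\nu(W_t)\le4$. The noise raises the small singular values.* For $i>m$ we have $\sigma_i(X_t)\le4r/m=4/\ell$. Since $w^-$ is nondecreasing, $\sum_{i>m}w_i^-\ge0.24$.

We have $n\le d/50$ and $d\ge100$. By A.2 with deviations of size 2, the bounds $\omega\ge b/2$ and $\|M\|\le3b$ hold together with probability at least $1/2$. The subtracted term in Lemma B.3(c) therefore has expectation at least
$$\frac12\cdot0.24\cdot\frac{b^2}{8(4/\ell+3b)}\ge\frac{0.12}{56}\min\{\ell b^2,b\}\ge6\gamma.$$
This proves (10) in Case 1.

*Case 2: $\nu(W_t)>4$. The gradient lowers the large singular values.* The local trajectory is that of $f^0$, whose gradient is the projection onto $2a\mathcal B/\sqrt r$. At a rescaled point $\sum z_iu_iv_i^\top$ with $z$ nonnegative and nonincreasing, this gradient is $(2a/\sqrt r)\sum y_iu_iv_i^\top$, where
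$$y_i=\min\{1,(z_i-\tau)_+/(2a)\},\qquad\tau\ge0,\qquad\sum_iy_i\le m,$$
with equality in the sum if $\tau>0$. A local step replaces $z_i$ by $z_i-2a\eta_0y_i$, which preserves order and nonnegativity. Hence $\sigma_i-2Ja\le z_i\le\sigma_i$ throughout the trajectory. At each local step, one of the following holds.

- $\tau\le\rho$. If $w_i>0$, then $\sigma_i>\rho+1/p$, so $y_i=1$ because $4Ja\le1/p$. Chebyshev's sum inequality gives $\sum w_i^-y_i\le\frac12\sum w_i^-$.
- $\tau>\rho$. Then $y_i=0$ whenever $w_i<0$ or $i>n$, and $\sum_{i\le n}y_i=m$. Chebyshev's sum inequality gives $\sum w_i^+y_i\ge\frac12\sum w_i^+$.

Either way, $\sum w_iy_i\ge\|w\|_1/4$. Averaging over local steps gives $\sum w_iu_i^\top Gv_i\ge0.99/4$, and Lemma B.3(c) proves (10).

*From drift to probability.* Put $x=d\gamma$ and $\mathcal M_t=\mathbb Ee^{d\Gamma(X_t)}$. The function $\Gamma(X_t+M)$ is $1.01b/\sqrt d$-Lipschitz in $Z_t$. By A.2, its fluctuation contributes a factor of at most $e^{db^2}\le e^{0.01x}$ to the exponential moment. Splitting according to whether $\Gamma(X_t)\ge0.1$, we obtain
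$$\mathcal M_{t+1}\le e^{\kappa_tx}\mathcal M_t+(e^{2.1x}-e^{-0.45x})\,e^{d/10}.$$
Here $\kappa_t=2.1$ in rounds that may start with offsets, and $\kappa_t=-0.45$ otherwise.

Any $j$ consecutive rounds contain at most $j/6+1$ of the first kind, so their $\kappa_t$ sum to at most $2.55-0.025j$. Since $\mathcal M_0\le e^{d/10}$,
$$\mathcal M_t\le e^{d/10+2.55x}\Big(1+\frac{2.55xe^{2.1x}}{1-e^{-0.025x}}\Big)\le103e^{d/10+5x}.$$
As $\gamma\le0.01$, Markov's inequality gives $\Pr[\Gamma(X_t)\ge0.2]\le103e^{-d/20}$.

It remains to show that $\nu(W_t-A)\le0.1$ forces $\Gamma(X_t)\ge0.2$. On that event, Mirsky's inequality gives $\sum_{i\le m}|\sigma_i(X_t)-\mathbf 1_{i\le r}|\le r/10$. So at least $r/2$ of the first $r$ singular values are at least $0.8$, and at least $r/2$ of the next $r$ are at most $0.2$. Every $\rho$ is at distance at least $0.3$ from one of these groups. Hence
$$\Gamma(X_t)\ge\frac1p\log\frac{\psi(0.3)}{4\ell}\ge0.3-\frac{\log(36p^2)}p\ge0.2.\qquad∎$$

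**Completing the proof.** Let $\alpha$ be the minimum in Theorem 4.1, and put $a_0=c\alpha$ for a small absolute $c$. Evaluate $\gamma$ and $\theta$ at the slope $a_0$.

1. If $\gamma T\le1/40$, apply Lemma B.2 with $a=a_0$.
2. If $\theta\ge\theta_0$, apply Lemma B.2 with $a=a_0\theta_0/\theta_1$.
3. Otherwise $s^2rd/(40a_0^2)<\theta<\theta_0$. Then $\ell=\lceil L/\theta\rceil\le80La_0^2/(s^2rd)$, and the definition of $\alpha$ gives
$$\ell r\le80Lc^2h,\qquad Ja_0\ell\le80Lc^3.$$
For small $c$, Lemma B.4 applies with $a=a_0$.

In each case, a small enough $c$ ensures (3) and $a\le c_1sd$. Lemma B.1 then gives $\epsilon_u\ge c_*\alpha$. ∎

### B.3 Proofs of Corollaries 4.2 and 4.3

**Clipping.** If the threshold is at least $E\eta_0/4$, updates from $\frac14$-Lipschitz losses are never clipped. On those losses FedCEO is a proximal scheme with noise level at least $s/4$, so Theorem 4.1 applies.

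Otherwise, let $x=W_{11}$ and $z\in\{\pm1\}$. Give each of the two losses
$$\pm\tfrac12x+\tfrac14\sqrt{1+(x-z)^2}$$
to $\lfloor N/2\rfloor$ clients, and give any remaining client the zero loss. The two derivatives have fixed signs and magnitudes above $1/4$, so the clipped updates do not depend on $z$. At every point, the excess risks for $z=1$ and $z=-1$ sum to at least $(\sqrt2-1)/3$. Hence $\epsilon_u\ge0.06$. ∎

**Strong convexity.** An upload for the regularized loss is $1-\eta\mu$ times an upload for the unregularized loss with rate $\eta/(1-\eta\mu)\le1$. Absorbing this factor into $\Phi_t$ and $\Theta_t$ gives a proximal scheme with $J=1$. Set
$$R=\min\big\{1,\ c_*s\sqrt{dh}/\mu,\ s\sqrt{rd}\,(c_*/\mu)^{3/2}\big\}.$$
Run the scheme on $R^2f(\cdot/R)$ and divide all matrices by $R$. The result is a proximal scheme for $f$ with noise level $s/R$, for which Theorem 4.1 gives excess risk at least $\mu$. In the original scale this is $\mu R^2$.

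The ridge term raises the minimum by at most $\mu R^2/2$, so the regularized excess risk is at least $\mu R^2/2$. The regularized minimizer is unique and has norm at most $R$. The hard losses are invariant under negating the last $h-r$ columns, so those columns of the minimizer vanish and its rank is at most $r$. ∎

### B.4 Proof of Proposition 4.4

Write $g_t=\nabla f(W_t)$ and $\xi_t=s\sqrt TZ_t$.

(a) The output $0$ has excess risk at most 1. With $\Phi_t$ the identity, the usual telescoping argument bounds the excess risk of the averaged iterate by
$$\frac1{2\eta T}+\frac\eta2(1+s^2Tdh).$$
The optimal $\eta$ is at most 1 and gives $\sqrt{1/T+s^2dh}$. This is at most $\sqrt2\,s\sqrt{dh}$ for $T\ge s^{-2}$.

For the remaining term, assume $s^2rd\le1$. Take $\eta=\eta_0=1$, and let $\Phi_t$ project onto $\{\|W\|_*\le\sqrt r\}$, which contains $W^*$. Smoothness, convexity and the optimality condition of the projection give
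$$f(W_{t+1})-f(W^*)\le\tfrac12\|W_t-W^*\|_F^2-\tfrac12\|W_{t+1}-W^*\|_F^2+2\sqrt r\,\|\xi_t\|.$$
The averaged iterate thus has excess risk at most $1/(2T)+4s\sqrt{Trd}$. Choose $T=\lceil(s^2rd)^{-1/3}\rceil$.

(b) We use Gaussian smoothing with random playout (Rakhlin et al., 2012; Abernethy et al., 2014). Let
$$\varphi(S)=\Big(\sum_{i\le r}\sigma_i(S)^2\Big)^{1/2},\qquad\Psi_t(S)=\mathbb E\,\varphi\big(S+s\sqrt{T(2T-t)}\,Z\big).$$
With $\eta=\eta_0=1$ and $S_0=0$, the server broadcasts $W_t=\nabla\Psi_t(S_t)$ and stores
$$S_{t+1}=S_t+\bar Y_t-W_t=S_t-g_t+\xi_t.$$
Since $\varphi$ is 1-Lipschitz, Gaussian integration by parts shows that $\Psi_t$ is $1/(sT)$-smooth. Therefore
$$\mathbb E\Psi_{t+1}(S_{t+1})=\mathbb E\Psi_t(S_t-g_t)\le\mathbb E\big[\Psi_t(S_t)-\langle g_t,W_t\rangle\big]+\frac1{2sT}.$$
Also $\Psi_T(S_T)\ge\langle S_T,W^*\rangle$ and $\Psi_0(0)\le2\sqrt2\,sT\sqrt{rd}$. Summing over $t$ and using convexity, the averaged iterate has excess risk at most $2\sqrt2\,s\sqrt{rd}+1/(2sT)$. For $T\ge3/s^2$, this is at most $3s\sqrt{rd}$. ∎
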